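# Coding for Crowdsourced Classification with Arbitrarily Correlated Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the correlation among $n$ binary labels can be exploited when a worker only reports the XOR of at most $\Delta$ labels. We show that adaptive queries exploit all of it, down to the cost of looking at each item a constant number of times. For every prior $\mu$ and every fixed $\Delta$, the label vector $X$ is recovered with high probability from $\max\{\log_2(1/\mu(X)),\,Cn/\Delta\}+o(n)$ queries, where $C$ is an absolute constant. Hence the query size needed to reach the entropy limit for all priors of rate $R$ is $\Theta(1/R)$, with no dependence on the gap to that limit. We then remove the prior: for every lossless compressor, one randomized scheme satisfies the same bound on every individual label vector, with the compressed length in place of $\log_2(1/\mu(X))$. Earlier universal schemes based on sparse parities approach this length only as the query size grows without bound. The results extend to several labeling systems and to unresponsive workers.

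## I. Introduction

### A. Crowdsourcing: Correlated Labels

In crowdsourced classification with XOR queries, a taskmaster shows a worker a few items and receives the parity of their binary labels [1], [2]. The number of queries is the cost of the task. The number of items in a query, called its *size*, is limited by what a worker can handle.

For i.i.d. labels, Pang, Mahdavifar and Pradhan [1] come within $\epsilon n$ queries of the entropy with size $O(\log\frac1\epsilon)$. They also treat two correlated labels per item. Their scheme learns the first label and then sorts the items into two groups, in each of which the second label is again i.i.d.

Labels of different items are often correlated as well. The items may be frames of a video or members of a social network, or their labeling may be known to lie in a given hypothesis class. In general no sorting restores independence. This raises the question studied here.

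*Can XOR queries of one fixed size reach the entropy limit whatever the dependence among the labels? If so, how large must they be?*

One difficulty is already visible when the labels form a codeword of a good code, corrupted by very sparse noise. At first, single labels are nearly fair bits and are ideal queries. Once the codeword is known, almost no entropy remains, but finding the noise still requires looking at every remaining item. This takes order $n/\Delta$ queries with predictable answers. To avoid that loss, a scheme has to do the work in advance, inside queries that are already informative.

### B. Our Contributions

We answer the question for all priors at once. Theorem 2 shows that size $O(1/R)$ suffices to recover labels carrying $Rn$ bits of information with $Rn+o(n)$ queries. Proposition 1 shows that size $1/R$ is necessary. No stationarity, mixing or symmetry is assumed.

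Theorem 3 dispenses with the prior and matches any prefix code on every individual label vector. Proposition 4 shows that size $O(1/R)$ is not enough if errors are forbidden altogether. Corollary 5 covers the two-label and unresponsive-worker settings of [1].

The results are information-theoretic. The constant $C$ is very large, the schemes use many rounds, and no bound on the taskmaster's computation is claimed.

## II. Preliminaries

### A. Crowdsourcing and Adaptive Linear Compression

Logarithms are binary and $H_b$ is the binary entropy function. Vectors in $\mathbb F_2^n$ are identified with their supports, and $|a|$ is the Hamming weight. The labels $X\in\mathbb F_2^n$ have prior $\mu$, and $\imath(x)=\log(1/\mu(x))$.

A query $a\in\mathbb F_2^n$ has size $|a|$ and answer $a\cdot X$. A *scheme* chooses each query from the earlier answers, possibly using randomness independent of $X$. It stops after a random number $m$ of queries and outputs $\hat X$. Given its randomness and the answers so far, the posterior of $X$ is $\mu(\cdot\mid V)$, where $V$ is the affine space consistent with the answers.

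Two elementary bounds are used repeatedly. If $Z\sim P$ and $q\ge0$ has total mass at most one, then

$$\Pr\big(P(Z)<2^{-t}q(Z)\big)\le 2^{-t}.\tag{1}$$

For an integer $N$ and real $0<t\le N$,

$$\sum_{j\le t}\binom Nj\le (3N/t)^t.\tag{2}$$

### B. Sparse Parities and Linear-Size Hashing

For i.i.d. $\mathrm{Ber}(p)$ labels with $0<p<1/2$, a fixed query of size at most $\Delta$ has entropy at most $H_b\big(\frac{1-(1-2p)^\Delta}{2}\big)<1$. Nonadaptive schemes of bounded size therefore stay a constant factor above the entropy. This is Gallager's bound [3], extended in [4]. In particular, adaptivity is indispensable for our question.

We use the following result of Ishai, Kushilevitz, Ostrovsky and Sahai, in the linear form given by Druk and Ishai.

**[6], [7]:** *There is an absolute integer $c_0\ge1$ with the following property. For all $N\ge1$ and $N'\le 2N$ there is a random linear map $L:\mathbb F_2^N\to\mathbb F_2^{N'}$, always computable with at most $c_0N$ two-input XOR gates, such that $Lz$ is uniform for every $z\ne0$.*

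We recall the construction. Let $\mathsf E$ be a linear-size XOR encoder on $2N$ bits, with symbols of constant length and relative distance above $1/2$ [8], [9]. Let $\mathsf D$ be block diagonal, with an independent uniform block for each symbol. Two nonzero codewords share a nonzero position, so $z'\cdot\mathsf E^t\mathsf D\mathsf Ez$ is a fair bit for all nonzero $z,z'$. Transposition preserves linear circuit size, and $L$ is a submatrix of $\mathsf E^t\mathsf D\mathsf E$.

### C. Prior Work

The view of label recovery as locally encodable source coding is due to Mazumdar and Pal [2]. The schemes of [1] rest on the LDPC ensembles of [4], and use size $O(\log\frac1\epsilon\log n)$ when workers are unresponsive. Further nonadaptive schemes for imperfect workers appear in [10] and [11].

The closest earlier result is that of Meng and Yang [5]. They turn any lossless compressor into an interactive scheme that sends accumulated LDPC syndromes, followed by some dense parities. Its rate approaches that of the compressor on every individual sequence as the average degree tends to infinity. Theorem 3 attains this limit at a fixed degree of optimal order, with no dense parities. Adaptive disclosure of single bits was combined with LDPC compression in [12].

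For arbitrary distributions of linear min-entropy, the sparse hash families of [13] and [14] have rows of weight of order $\log n$. Restricted question sets that serve all distributions are studied in [15], but those questions are not local. With substring queries, any compressor can be matched up to a constant factor [16].

Our proof borrows several ideas:

- Obtaining fair bits from biased ones by symmetry goes back to von Neumann [17].
- Auxiliary bits that shorten parities appear in randomized encodings [18], and as punctured bits in codes of bounded complexity [19].
- Removing correlations by revealing a few variables is the pinning argument of [20], [21].
- The auxiliary distribution in Lemma 8 is the exponential mechanism of [22].
- The random matrix $A$ in Lemma 9 comes from Gallager's ensemble [3].

## III. Main Results

Propositions 1 and 4 and Theorem 2 are proved in Section IV. The remaining results are derived from them here.

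### A. Arbitrary Priors and Perfect Recovery

**Problem Formulation:** Workers answer correctly, and the taskmaster knows $\mu$, which may be any distribution on $\mathbb F_2^n$. The size limit $\Delta$ stays fixed as $n$ grows. All $n$ labels must be recovered, with vanishing error probability $P_e=\Pr(\hat X\ne X)$.

There are two standard obstructions. The second is the one behind [1, Proposition 1]: an item that is never shown to a worker may be mislabeled.

**Proposition 1.** *Every scheme satisfies*
$$\Pr\big(\hat X=X,\ m<\imath(X)-\sqrt n\big)\le2^{-\sqrt n}.$$
*For i.i.d. $\mathrm{Ber}(p)$ labels with $0<p\le1/2$, every scheme with queries of size at most $\Delta$ satisfies $\Pr(m<n/\Delta)\le P_e/p$.*

Our main result says that, up to the constant in the second bound, no prior presents any further obstruction.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every integer $\Delta\ge1$, every $\epsilon>0$, every $n\ge n_0(\Delta,\epsilon)$ and every prior $\mu$ on $\mathbb F_2^n$, there is a deterministic scheme with queries of size at most $\Delta$ such that, with probability at least $1-\epsilon$,*

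$$\hat X=X\quad\text{and}\quad m\le\max\Big\{\imath(X),\frac{Cn}{\Delta}\Big\}+\epsilon n.$$

**Remark 1.** Since $\epsilon$ affects only $n_0$, it may tend to zero with $n$, uniformly over all priors. Fix $R\in(0,1]$, and let $\Delta^*(R)$ be the least size at which every prior supported on at most $2^{Rn}$ vectors can be recovered with $Rn+o(n)$ queries and $P_e\to0$. Then

$$1/R\ \le\ \Delta^*(R)\ \le\ \lceil C/R\rceil .$$

The upper bound follows from Theorem 2 and (1). For the lower bound, apply Proposition 1 to i.i.d. labels with $0<H_b(p)<R$, which lie in a set of that cardinality with probability $1-o(1)$.

### B. Unknown Priors and Perfect Recovery

Let $\ell:\mathbb F_2^n\to[0,\infty]$ satisfy Kraft's inequality $\sum_x2^{-\ell(x)}\le1$. For example, $\ell$ may be the length function of any prefix-free compressor.

**Theorem 3.** *For every $\Delta\ge1$, $\epsilon>0$, $n\ge n_1(\Delta,\epsilon)$ and every such $\ell$, there is a randomized scheme with queries of size at most $\Delta$ that has the following property. For **every** label vector $x$, with probability at least $1-\epsilon$, it outputs $x$ after at most $\max\{\ell(x),Cn/\Delta\}+\epsilon n$ queries.*

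*Proof.* Under any prior, (1) gives $\imath(X)\le\ell(X)+\sqrt n$ with probability at least $1-2^{-\sqrt n}$. By Theorem 2 with $\epsilon/2$, every prior therefore admits a deterministic scheme that meets the requirement with probability at least $1-\epsilon$. After linearly dependent queries are deleted, there are only finitely many deterministic schemes. The minimax theorem gives a mixture of them that succeeds with this probability on each $x$. ∎

**Remark 2.** With Lempel–Ziv code lengths, a single scheme uses $nH+o(n)$ queries on every stationary ergodic label process of entropy rate $H\ge C/\Delta$. One may also take $\ell$ to be prefix Kolmogorov complexity.

The small error probability is essential, even when the labels are promised to lie in a known set of at most $2^{Rn}$ vectors.

**Proposition 4.** *Let $R=H_b(p)$ with $0<p<1/2$. Suppose that, for arbitrarily large $n$, at most $2Rn$ adaptive queries of size at most $\Delta$ identify every vector of weight at most $pn$ without error. Then, as $p\to0$,*

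$$\Delta=\Omega\Big(\frac1R\cdot\frac{\log(1/R)}{\log\log(1/R)}\Big).$$

### C. Two Labels and Unresponsive Workers

**Corollary 5.**

1. *Suppose the items carry i.i.d. label pairs $(X_i,Y_i)$ with $\min\{H(X_1),H(Y_1\mid X_1)\}\ge C/\Delta$. Then $nH(X_1,Y_1)+o(n)$ queries of size at most $\Delta$, each concerning one labeling system, recover all labels with $P_e\to0$.*
2. *Suppose each query independently goes unanswered with a fixed probability $\beta<1$. Then Theorems 2 and 3 hold for large $n$ with the same query size and with the bound on $m$ divided by $1-\beta$.*

*Proof.* For the first part, apply Theorem 2 to the first labeling, and then to the conditional law of the second given the first. Conclude by the law of large numbers.

For the second part, use the scheme for $\epsilon/2$ and resend each query until it is answered. We may assume that this scheme needs at most $n$ answers. With probability $1-o(1)$, the first $j$ answers take $j/(1-\beta)+o(n)$ attempts, uniformly in $j\le n$. ∎

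## IV. Proofs

### A. Proof of Proposition 1

Fix the randomness of the scheme. The answer strings of the correctly recovered vectors form a prefix code. Apply (1) with $q(x)=2^{-m(x)}$ on those vectors and $q(x)=0$ elsewhere.

If the scheme stops with $m<n/\Delta$, some item has appeared in no query. Under the i.i.d. prior its posterior is still $\mathrm{Ber}(p)$, so the conditional error probability is at least $p$. ∎

### B. Proof of Theorem 2

The proof has five steps. Steps 1 and 2 keep asking almost fully informative queries as long as a noticeable fraction of the labels is uncertain. These queries have room to carry the rows of a random sparse matrix, each added to another sparse vector, its *mask*. Step 3 shows that, when few labels are uncertain, the remaining error pattern lies in a short list that does not depend on the scheme. Step 4 shows that the masked rows detect every pattern in that list. Step 5 combines these facts.

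Let $w=2^r$ be the largest power of two not exceeding $\Delta/3$, and put

$$c=4(c_0+1),\qquad d_0=100c,\qquad r_0=2c\cdot6^8,\qquad C=\max\{12d_0^2,\ 3\cdot2^{r_0}\}.$$

If $\Delta<3\cdot2^{r_0}$, then $Cn/\Delta\ge n$ and we ask for each label separately. So assume $r\ge r_0$. We may also assume $\epsilon\le1/w$. Set

$$p_0=\frac{c}{wr},\qquad \eta=\frac1{50w^3},\qquad\gamma=\frac{\epsilon^2}{100c}.$$

Then $2p_0w\le6^{-8}$ and $3\eta\le p_0$.

We prove the bound on $m$ with $\epsilon n/2$ in place of $\epsilon n$ when $w$ divides $n$. The general case follows by appending fewer than $w$ labels known to be zero. Every $o(1)$ term below is uniform in $\mu$.

If a group of $\lambda$ consecutive queries shrinks the consistent space from $V$ to $V'$, its *waste* is

$$W=\lambda-\log\frac{\mu(V)}{\mu(V')}\le\lambda.$$

We write $W^+=\max\{W,0\}$.

#### Step 1: Episodes on nearly independent bits

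**Lemma 6.** *There are integers $K,b$, depending only on $w$ and $\gamma$, such that for every $p\in[p_0,1/2]$ there is a deterministic adaptive procedure, called an episode, on bits $Z_1,\dots,Z_b$ and $G_1,\dots,G_K$ with the following properties.*

1. *It makes a fixed number $\lambda$ of queries, with $K\le\lambda\le cK$.*
2. *For $i=1,\dots,K$, in this order, exactly one query is $G_i$ plus the XOR of at most $w$ of the $Z_j$. Every other query is the XOR of at most $3w$ of the $Z_j$.*
3. *If the law of $(Z,G)$ is at total variation distance $\delta$ from $\mathrm{Ber}(p)^{b}\otimes P_G$, then $\mathbb EW^+\le(\gamma+2c\delta)K$.*

*Proof.* Let $\tau=\gamma/(6+2c)$ and $J=\lceil1/\tau\rceil$. For a large integer $N\ge1/\tau$, put $K=JN$ and $b=(J+1)Nw$. Divide $Z$ into batches $0,\dots,J$, each consisting of $N$ blocks of $w$ bits. Let $Q=\mathrm{Ber}(p)^b\otimes P_G$ be the ideal law.

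*Coins.* Index the bits of a block by $v\in\mathbb F_2^r$. Its *parity* is $\sigma=\sum_vZ_v$, and its *address* is $U=\sum_vZ_vv\in\mathbb F_2^r$. Translating the indices by $v_0$ preserves $Q$ and $\sigma$, and changes $U$ to $U+\sigma v_0$. Thus $U$ is uniform given $\sigma=1$.

Call the $r$ address bits of an odd block *coins*. Each is the XOR of $w/2$ of the $Z_j$. Under $Q$, given $G$ and all block parities, the coins are independent fair bits. A block is odd with probability

$$\pi=\frac{1-(1-2p)^w}{2}\ge\frac{1-\exp(-2p_0w)}2\ge\frac{p_0w}2=\frac{2(c_0+1)}r.$$

A batch with at least $\pi N/2$ odd blocks therefore has at least $(c_0+1)N$ coins.

*Compressing the parities.* Let $\sigma^j\in\mathbb F_2^N$ list the parities of batch $j$. Let $\mathcal T$ consist of the vectors of weight at least $\pi N/2$ whose $\mathrm{Ber}(\pi)^N$-probability lies between $2^{-N(H_b(\pi)+\tau)}$ and $2^{-N(H_b(\pi)-\tau)}$. Put

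$$N'=\lceil N(H_b(\pi)+2\tau)\rceil\le N(H_b(\pi)+3\tau)\le 2N.$$

Under the random map of Section II-B, a given member of $\mathcal T$ collides with another member with probability at most $2^{-\tau N}$. Hence, for large $N$, some $L$ with $c_0N$ gates is injective on a set $\mathcal T'\subseteq\mathcal T$ of probability at least $1-\tau/(J+1)$. By Chebyshev's inequality, one value of $N$ works for all $p\in[p_0,1/2]$.

*The procedure.* Ask the $N$ parities $\sigma^0$. Then, for $j=1,\dots,J$, take the first $(c_0+1)N$ coins of batch $j-1$ and use them as follows.

Consider the circuit computing $L\sigma^j$. A *proxy* for a wire is an XOR of at most $w$ bits of $Z$ that differs from the value on the wire by a known bit. Each input is its own proxy. For each gate, in topological order, ask for the sum of an unused coin and the proxies of the gate's two inputs. The answer makes that coin a proxy for the gate.

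Next ask for the $N'$ output proxies. This reveals $L\sigma^j$, and $\sigma^j$ is decoded as its preimage in $\mathcal T'$. Finally, add the remaining $N$ coins to the next $N$ bits $G_i$, one each, and ask for these sums.

If $\sigma^0\notin\mathcal T'$, or a preimage does not exist, continue with a fixed member of $\mathcal T'$ in its place. The procedure has

$$\lambda=N+J(c_0+1)N+JN'\le cK$$

queries, and properties 1 and 2 hold.

*The waste.* Let $\Gamma$ be the event that every $\sigma^j$ lies in $\mathcal T'$, so $Q(\Gamma)\ge1-\tau$. On $\Gamma$, the answer string $\omega$ determines all the parities. Given the parities and $G$, it also determines the values of the $J(c_0+1)N$ coins used, one after another. Therefore

$$q(\omega):=Q(\omega,\Gamma)\le2^{-JN(H_b(\pi)-\tau)-J(c_0+1)N}\le2^{-\lambda+N+4\tau K}\le2^{-\lambda+5\tau K}.$$

Let $P$ be the true law of $\omega$, and let $\mathcal B=\{\omega:P(\omega)>2q(\omega)\}$. Then

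$$P(\mathcal B)\le q(\mathcal B)+\tau+\delta\le P(\mathcal B)/2+\tau+\delta,$$

so $P(\mathcal B)\le2(\tau+\delta)$. Outside $\mathcal B$ we have $W=\lambda+\log P(\omega)\le5\tau K+1\le6\tau K$. Since always $W\le cK$,

$$\mathbb EW^+\le6\tau K+2c(\tau+\delta)K=(\gamma+2c\delta)K.\qquad∎$$

#### Step 2: Running episodes on an arbitrary posterior

At any time, let $y$ be the vector of most likely individual labels under the current posterior, with ties broken toward zero. Put

$$E=X+y,\qquad p_i=\Pr(E_i=1)\le\tfrac12,\qquad T=\{i:p_i\ge p_0\}.$$

Here and in the rules below, probabilities and mutual informations refer to the current posterior. Let

$$g=\lceil b/\gamma\rceil,\qquad\zeta=\min\{\gamma^2\eta/(bg),\ \gamma^2\eta^4/2\}.$$

A *phase* uses a fixed distribution $\nu$ on the items, with $\nu(i)\ge1/(2n)$ for all $i$. It repeatedly performs the first applicable action among the following. Choices not stated to be random are made by a fixed rule.

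- **Pin.** If some list $F$ of at most $b+K$ queries, each of size at most $w$, satisfies $\sum_i\nu(i)I(X_i;FX)>\zeta$, ask these queries.
- **Stop.** If $\nu(T)\le\eta$, end the phase. The posterior is then called *settled*.
- **Run an episode.** Divide $[p_0,1/2]$ into $g$ equal intervals. Choose one for which the set $T'$ of items with $p_i$ in that interval has $\nu(T')\ge\eta/g$, and let $p$ be its left endpoint. Draw $i_1,\dots,i_b$ independently from $\nu(\cdot\mid T')$. Apply Lemma 6 with $Z_j=E_{i_j}$. The bits $G_i$ are the values of $K$ *payload* queries of size at most $w$, fixed before the indices are drawn.

Since $y$ is known, every query of an episode amounts to a query on $X$ of size at most $3w\le\Delta$. Each pinning action lowers the dimension of $V$, and the number of episodes will be capped, so a phase has bounded length.

**Lemma 7.** *The expected number of pinning actions in a phase is at most $1/\zeta$. Given the past and the payload, each episode has $\mathbb EW^+\le5c\gamma K$. A settled posterior satisfies*

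$$\Pr\big(|E\cap D|>p_0|D|+3\eta n\big)\le\gamma\quad\text{for every fixed }D\subseteq[n].\tag{3}$$

*Proof.* The potential $\sum_i\nu(i)H_b(p_i)$ lies in $[0,1]$. No action increases it in conditional expectation, and a pinning action decreases it by more than $\zeta$ in conditional expectation. This proves the first claim.

When an episode starts, pinning is not applicable. By the chain rule, the relative entropy of the law of $(G,Z)$ with respect to $P_G\otimes\prod_jP_{Z_j}$ equals

$$\sum_{j=1}^bI\big(X_{i_j};\,G,X_{i_1},\dots,X_{i_{j-1}}\big).$$

Since $\nu(\cdot\mid T')\le(g/\eta)\nu$, averaging over $i_j$ bounds the $j$th term by $g\zeta/\eta$. This bound includes the possibility of repeated indices. Hence the sum has mean at most $\gamma^2$.

Each $P_{Z_j}$ is within $\gamma/b$ of $\mathrm{Ber}(p)$ in total variation. Pinsker's and Jensen's inequalities now give $\mathbb E\delta\le2\gamma$ in Lemma 6, which proves the second claim.

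In a settled posterior, $|T|\le2\eta n$, so $\mathbb E|E\cap D|\le p_0|D|+2\eta n$. Pinning is again not applicable, so $\sum_iI(X_i;X_j)\le2\zeta n$ for every $j$. By Pinsker's inequality,

$$\operatorname{Var}|E\cap D|\le\sum_{i,j}|\operatorname{Cov}(X_i,X_j)|\le\sum_{i,j}\sqrt{I(X_i;X_j)}\le n^2\sqrt{2\zeta}\le\gamma\eta^2n^2.$$

Chebyshev's inequality gives (3). ∎

Taking $D=[n]$ in (3) shows that $|E|\le2p_0n$ with probability at least $1-\gamma$.

#### Step 3: A short list of residual errors

There are too many patterns of weight at most $2p_0n$ for a union bound over all of them. The next lemma reduces their number. For a weight $s\le2p_0n$, write

$$u_s=sw/n\le6^{-8}.$$

**Lemma 8.** *Let $d\ge d_0$ and $k=d^2n/w$, and let $S\subseteq\mathbb F_2^n$ have at most $2^k$ elements. To each $x\in S$ one can assign a set $\mathcal L(x)$ of vectors of weight at most $2p_0n$ such that:*

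1. *$\mathcal L(x)$ contains every vector of weight at most $n/w^2$;*
2. *for $1\le s\le2p_0n$, it contains at most $u_s^{-ds/10}$ vectors of weight $s$;*
3. *for every random vector $X$ and every fixed $y$ such that $E=X+y$ satisfies (3),*
$$\Pr\big(X\in S,\ E\notin\mathcal L(X)\big)\le5\gamma.$$

The lists depend neither on $y$ nor on the law of $X$. They can therefore be fixed before any query is chosen.

*Proof.* Assume $S$ is nonempty. For $y\in\mathbb F_2^n$, let $\rho_y$ be the distribution on $S$ with $\rho_y(z)$ proportional to $2^{-|y+z|}$. Applying the triangle inequality to the weights and to their sum gives

$$\rho_{x+e}(z)\le4^{|e|}\rho_x(z).\tag{4}$$

Say that $z$ *covers $e$ at $x$* if

$$|x+z|\le4k\quad\text{and}\quad|e\setminus(x+z)|\le4p_0k.$$

Call a weight $s$ *small* if $u_s\le w^{-16/d}$. Let $\mathcal L(x)$ consist of the vectors $e$ of weight at most $2p_0n$ such that either $|e|$ is small or

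$$\rho_{x+e}\{z:z\text{ covers }e\text{ at }x\}\ge1/2.$$

Property 1 holds because $s\le n/w^2$ implies $s\le 2p_0n$ and $u_s\le1/w$.

*Property 2.* Write $u=u_s$. If $s$ is small, then

$$\binom ns\le(3w/u)^s\le u^{-(2+d/16)s}\le u^{-ds/10}.$$

Suppose $s$ is not small. Then $w>u^{-d/16}>2^d$, so $d<r$. Also $u>w^{-1/2}$, so $s>nw^{-3/2}$. Since $4c\le r$, we have $4p_0k\le r^2n/w^2$. By (2), the number of subsets of $[n]$ with at most $4p_0k$ elements is at most

$$(3w^2)^{r^2n/w^2}\le2^{nw^{-3/2}}\le2^s,$$

where we used $r^2(2r+2)\le2^{r/2}$.

Note that $s\le k$ and $k/s=d^2/u$. Count the parts of $e$ inside and outside $x+z$ separately. A fixed $z$ then covers at most $(12k/s)^s2^s=(24d^2/u)^s$ vectors of weight $s$ at $x$.

On the other hand, (4) shows that each listed vector of weight $s$ is covered by $z\sim\rho_x$ with probability at least $4^{-s}/2$. The number of such vectors is therefore at most

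$$2\cdot4^s(24d^2/u)^s\le(192d^2/u)^s\le u^{-ds/10}.$$

The last step uses $u\le6^{-8}$ and $d\ge100$.

*Property 3.* Draw $z\sim\rho_y$ independently of $X$. By (3) with $D=y+z$, the event

$$|E\cap(y+z)|>p_0|y+z|+3\eta n\tag{5}$$

has probability at most $\gamma$.

Consider a value $x\in S$ of $X$ for which $e=x+y$ has weight at most $2p_0n\le k$. The normalizing sum of $\rho_y$ is at least $2^{-k}$, so

$$\rho_y\{z:|y+z|>3k\}\le2^k\cdot2^{-3k}\cdot2^k\le1/4.$$

We have $e\setminus(x+z)=e\cap(y+z)$ and $3\eta n\le p_0k$. Hence $z$ covers $e$ at $x$ whenever $|y+z|\le3k$ and (5) fails.

If $e\notin\mathcal L(x)$, it follows that (5) has conditional probability at least $1/4$ given $X=x$. Such values of $x$ have total probability at most $4\gamma$. Adding $\Pr(|E|>2p_0n)\le\gamma$ completes the proof. ∎

#### Step 4: Parity checks with adaptive masks

A *layer* is a uniformly random ordered partition of $[n]$ into $n/w$ sets of size $w$, viewed as $n/w$ rows. Let $A$ consist of independent layers, with rows $A_1,A_2,\dots$.

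**Lemma 9.** *Let each $B_i\in\mathbb F_2^n$ be any function of $A_1,\dots,A_{i-1}$. Let $M_d$ have rows $A_i+B_i$ for $i\le dn/w$. For every fixed $e$ of weight $s$, with $1\le s\le2p_0n$,*

$$\Pr\big(|M_de|\le s/4\big)\le u_s^{ds/8}.$$

*Proof.* Write $u=u_s$. Consider one layer, conditioned on the earlier ones, and let $s_i=|A_i\cap e|$ for its rows.

The layer can be generated by drawing the sequence $(s_i)$ and, independently, uniform orderings of $e$ and of its complement. Row $i$ then takes the next $s_i$ elements of the first ordering and the next $w-s_i$ of the second. Fix both orderings. Each particular sequence $(s_i)$ has probability

$$\prod_i\binom w{s_i}\Big/\binom ns\le w^s(s/n)^s=u^s.$$

Now $B_i\cdot e$ is a function of the earlier counts. The sequence $(s_i)$ is therefore determined recursively by the numbers $\lfloor s_i/2\rfloor$ and by the set of rows with $(A_i+B_i)\cdot e=1$.

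The layer has $n/w=s/u$ rows. The numbers $\lfloor s_i/2\rfloor$ sum to at most $s/2$, so they can be chosen in at most

$$\binom{n/w+\lfloor s/2\rfloor}{\lfloor s/2\rfloor}\le(9/u)^{s/2}$$

ways. A set of at most $s/4$ rows can be chosen in at most $(12/u)^{s/4}$ ways.

Thus the layer contributes at most $s/4$ ones to $M_de$ with conditional probability at most $(6u^{1/4})^s\le u^{s/8}$. Multiply over the $d$ layers. ∎

#### Step 5: The scheme and its analysis

Draw $A$ with $3w$ layers, independently of $X$ and of the randomness used to sample indices. The scheme is as follows.

1. **First phase.** Run a phase with uniform $\nu$. The payload of each episode consists of the next $K$ rows of $A$. The query that carries $A_i$ has the form $A_i+B_i$, with $|B_i|\le w$. Set $B_i=0$ for every row not carried in this phase.
2. **Completion.** Let $d_1$ be the number of complete layers carried, and let $d=\max\{d_1,d_0\}$. Ask directly any rows of the first $d$ layers that were not carried. The taskmaster now knows $M_dX$.
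3. **Second phase.** Let $\deg(j)$ count the rows $i\le dn/w$ with $j\in A_i\cup B_i$. Run a phase with zero payloads and with $\nu$ proportional to $\deg$. This is permitted because $\deg(j)\ge d$ and $\sum_j\deg(j)\le2dn$.
4. **Output.** Return a vector $\hat X$ closest to the final $y$, subject to $M_d\hat X=M_dX$.

The scheme aborts if it completes $\lceil2n/K\rceil$ episodes in total. For large $n$ it thus carries at most $3n$ rows, and $d_0\le d\le3w$.

*The total waste is small.* Let $\Lambda$ be the number of pinning queries plus the sum of $W^+$ over all episodes. Lemma 7 gives

$$\mathbb E\Lambda\le15c\gamma n+2(b+K)/\zeta.$$

By Markov's inequality, $\Lambda\le\epsilon n/2$ except with probability $0.3\epsilon+o(1)$.

The terms $\log(\mu(V)/\mu(V'))$ of successive actions are nonnegative and telescope. Their sum is at most $\imath(X)$, because $X$ always lies in the consistent space. Therefore

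$$\#\{\text{queries outside the completion step}\}\le\imath(X)+\Lambda.\tag{6}$$

By (1), $\imath(X)\le n+\sqrt n$ with probability $1-o(1)$. On these events the right side of (6) is below $2n$. Each episode has at least $K$ queries, so the scheme does not abort.

*Enough layers are asked.* For $d_0\le j\le3w$, let

$$S_j=\{x:\imath(x)\le j^2n/w\}.$$

This set has at most $2^{j^2n/w}$ elements. Let $\mathcal L_j$ denote its lists from Lemma 8. We claim that $X\in S_d$, apart from an additional failure probability $\gamma+o(1)$.

Let the first phase end after $m_1$ queries, with consistent space $V_1$. It carried fewer than $(d+1)n/w$ rows, so

$$m_1\le c(d+1)n/w+\Lambda.$$

For fixed randomness, its answer strings form a prefix code. By (1), $\log(1/\mu(V_1))\le m_1+\sqrt n$ with probability $1-o(1)$.

The posterior at that time is settled. With conditional probability at least $1-\gamma$, $X$ lies in a known ball of radius $2p_0n$. By (2), this ball has at most $(wr)^{2p_0n}\le2^{4cn/w}$ points. Apply (1) with $q$ uniform on the ball. Except with probability $\gamma+o(1)$, we get

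$$\log\frac1{\mu(X\mid V_1)}\le4cn/w+\sqrt n.$$

Adding these bounds, and using $\Lambda+2\sqrt n\le n/w$, gives

$$\imath(X)\le\big(c(d+5)+1\big)n/w\le d^2n/w,$$

as claimed.

*All listed patterns are detected.* Condition on $X$ and on the randomness used to sample indices. The lists $\mathcal L_j(X)$ are then fixed, while $A$ keeps its original law.

The first phase does not use $A_i$, or any later row, until it forms the query carrying $A_i$. Whether that happens, and with which mask, is thus determined by $A_1,\dots,A_{i-1}$. So Lemma 9 applies to $M_j$ for each fixed $j$.

Together with property 2 of Lemma 8, it shows that

$$|M_je|>|e|/4\quad\text{for all }j\text{ with }X\in S_j\text{ and all nonzero }e\in\mathcal L_j(X),\tag{7}$$

except with probability at most

$$\sum_{j=d_0}^{3w}\ \sum_{1\le s\le2p_0n}u_s^{js/40}\le3w\sum_{1\le s\le2p_0n}(sw/n)^s=o(1).$$

The last sum tends to zero because its $s$th term is at most $2^{-s}$ and tends to zero for fixed $s$.

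*The output is correct.* At the end of the second phase, $d$ and $y$ are determined by the history, and the posterior is settled. Apply property 3 of Lemma 8 to this posterior. It gives $E\in\mathcal L_d(X)$, apart from an additional failure probability $5\gamma$.

The syndrome $M_dE$ is known, so each of its bits has posterior probability zero or one of being nonzero. For a row disjoint from $T$, this probability is at most $2wp_0<1$, so that bit is zero. Consequently,

$$|M_dE|\le\sum_{j\in T}\deg(j)\le2dn\eta\le6w\eta n<\frac n{8w^2}.$$

By (7), $|E|<n/(2w^2)$. The output is at least as close to $y$ as $X$ is, so $e=X+\hat X$ has weight below $n/w^2$. Thus $e\in\mathcal L_d(X)$ by property 1 of Lemma 8. Since $M_de=0$, (7) forces $e=0$.

*The number of queries.* If $d_1\ge d_0$, the completion step is empty, and (6) gives $m\le\imath(X)+\epsilon n/2$. Otherwise $X\in S_{d_0}$, and since $w>\Delta/6$,

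$$m\le\imath(X)+\frac{d_0n}w+\frac{\epsilon n}2\le\frac{2d_0^2n}w+\frac{\epsilon n}2\le\frac{Cn}\Delta+\frac{\epsilon n}2.$$

The total failure probability is at most $0.3\epsilon+6\gamma+o(1)$, which is below $\epsilon$ for large $n$. Some fixed value of the scheme's randomness does at least as well, and this gives a deterministic scheme. ∎

### C. Proof of Proposition 4

The queries asked on the zero vector form a matrix with at most $2Rn$ rows. Its kernel contains no nonzero vector of weight at most $pn$, since such a vector would produce the same answers. At least $n/2$ of its columns have weight at most $a=\lceil4R\Delta\rceil$.

For large $n$, divide the rows into $t=\lceil8aR/p\rceil$ groups of at most $pn/(2a)$ rows each. Some union of $a$ groups contains the supports of at least $n/(2t^a)$ columns. This union has at most $pn/2$ rows.

If there were more than $pn/2$ such columns, any $\lfloor pn/2\rfloor+1\le pn$ of them would be linearly dependent, a contradiction. Hence $t^a\ge1/p$.

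Since $R/p=O(\log(1/p))$, this implies $a=\Omega\big(\log(1/p)/\log\log(1/p)\big)$. The result follows from $4R\Delta\ge a-1$ and $\log(1/R)\sim\log(1/p)$. ∎

## V. Conclusion

We considered crowdsourced classification with XOR queries when the labels may depend on one another in any way. At information rate $R$, adaptive queries of size $\Theta(1/R)$ are necessary and sufficient to reach the entropy limit for all priors. The same size suffices to match any lossless compressor on individual label vectors, and unresponsive workers do not force it to grow.

Several questions remain. The best constant $C$ and the true order of the $o(n)$ term are unknown, as is the number of rounds that a general prior requires. Our scheme also computes with the full posterior. It would be useful to identify families of correlated priors for which the same guarantee can be met in polynomial time.
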